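# How Well Must the Time Scale Be Known? An Exact Margin for Observers of Networked Linear Systems with Hyperbolic Fast Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study state estimation over a network for two-time-scale linear plants whose small parameter is only known to lie in $[\epsilon_0,\rho\epsilon_0]$, with $\rho>1$. We assume hyperbolic, observable fast dynamics and no uncontrollable mode at the origin. Derivative-input-to-state stability of the estimation error, uniformly as $\epsilon_0\to0$, is achievable if and only if the slow dynamics satisfy a rank condition and $\rho$ is below an explicit margin. When it is achievable, the fast dynamics are unstable and $\epsilon_0$ is small, we determine the best noise gain over all causal observers up to constant factors.

*Keywords:* Networked control systems, observers, singular perturbations, parametric uncertainty, fundamental limitations

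## 1. INTRODUCTION

When a plant has slow and fast dynamics, a network can serve its slow signals less often than its fast ones. Singular perturbation methods turn this observation into bounds on the maximum allowable transmission intervals (MATI), see, e.g., Wang et al. (2025b). For estimation, Wang et al. (2025a) design a Luenberger observer with a slow MATI of order one and a fast MATI of order $\epsilon$, the ratio of the time scales. Its error has a derivative-input-to-state stability (DISS) property (Angeli et al., 2003). The ultimate bound involves the noise amplitude and the input derivative, but not the size of the state, so the plant may be unstable.

That observer contains the exact value of $\epsilon$. In applications, $\epsilon$ often comes from a parasitic mass, capacitance or lag and is only roughly known. A wrong value produces a model error proportional to the derivative of the fast state, which can be unbounded.

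Estimation under parametric uncertainty has a long history. The sensitivity of linear time-invariant observers to model errors is classical (Bhattacharyya, 1976; Yao et al., 1995). Supervisory observers give practical convergence for bounded, persistently exciting trajectories (Chong et al., 2015). Minimax estimators and their limits have been studied for finite sets of models (Kjellqvist and Rantzer, 2021; Kjellqvist, 2023). Noise amplification near a loss of identifiability has been quantified for closely spaced spectral lines (Donoho, 1992) and for singular sampling schedules (Baranowski, 2026). Closest to our question, Muntwiler et al. (2023) show that a robust estimator exists without excitation exactly when the uncertain system has an incremental detectability Lyapunov function. Their design assumes that this condition holds. To our knowledge, it has not been determined when it holds for an uncertain time scale, or what noise gain is then possible.

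In this work, we answer both questions when $\epsilon$ is known up to a factor $\rho$. We treat the model error as an additional state. The difference between two plants then obeys a linear singularly perturbed cascade, whose reduced and boundary-layer systems give both the upper and the lower bounds.

There are two contributions, both under Assumption 1 below (hyperbolic observable fast dynamics, and no uncontrollable mode at zero). First, we find the exact range of $\rho$ for which some causal observer is DISS uniformly in the singular limit. The range is empty if a rank condition on the slow dynamics fails, and otherwise it is $1<\rho<\rho^\star$. For a scalar fast output, $\rho^\star$ is the least ratio of two unstable fast eigenvalues on a common ray. If it is finite and exceeds one, the optimal noise gain for small $\epsilon$ has order $1/(\rho^\star-\rho)$. Second, we show that this range cannot be reached by retuning a linear design. For unstable fast dynamics and a fixed schedule with a minimum transmission interval, no switching among finitely many linear observers of finite noise gain keeps the error bounded.

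**Notation:** The Euclidean norm and its induced norm are $|\cdot|$, and $(v,w)$ is the stacked vector. We write $\|f\|_t=\sup_{0\le s\le t}|f(s)|$ and $\|f\|_{a,t}=\sup_{0\le s\le t}e^{-a(t-s)}|f(s)|$. Suprema of derivatives and forcing terms are essential suprema. Kernels and eigenvectors are taken over $\mathbb C$.

## 2. PROBLEM SETTING

### 2.1 Plant and observer

We use the plant of Wang et al. (2025a),

$$
E_\epsilon\dot\chi=A\chi+Bu,\qquad y=(y_s,y_f)=C\chi+v, \tag{1}
$$

$$
E_\epsilon=\begin{bmatrix}I&0\\0&\epsilon I\end{bmatrix},\quad
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad
C=\begin{bmatrix}C_{1s}&0\\C_{2s}&C_{2f}\end{bmatrix}.
$$

Here $\chi=(x,z)\in\mathbb R^{n_x}\times\mathbb R^{n_z}$ collects the slow and fast states, $u$ is locally Lipschitz, and the noise $v$ is locally bounded. The constant $\epsilon$ is unknown, except that

$$
\epsilon\in\mathcal I:=[\epsilon_0,\rho\epsilon_0],\qquad \rho>1,\quad \rho\epsilon_0\le1 .
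$$

**Assumption 1.** The matrix $A_{22}$ has no eigenvalue on the imaginary axis, $(A_{22},C_{2f})$ is observable, and $[A\ \ B]$ has full row rank.

The last requirement holds if $A$ is invertible or the plant is stabilizable. It is used only for the lower bounds.

An *observer* is any rule that forms an estimate $\hat\chi(t)$ from $t$, initial guesses $\hat\chi_0,\hat u_0$, and the time-stamped packets received in $[0,t]$. It may be nonlinear and have unlimited memory. It may depend on $A,B,C,\epsilon_0,\rho$, but not on $\epsilon$.

### 2.2 Network

A schedule specifies when each component of $y$ and $u$ is transmitted, with finitely many transmissions in bounded time. It is *$(\tau_s,T)$-admissible* if:

- each component of $y_s$ and $u$ is sent in every closed interval of $\mathbb R_{\ge0}$ of length $\tau_s$;
- each component of $y_f$ is sent in every such interval of length $\epsilon_0T$.

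Under round-robin scheduling, these lengths are the MATI times the number of nodes. The signal $\hat u$ holds the latest received input values and starts from $\hat u_0$.

We ask that, for all $\epsilon\in\mathcal I$, all solutions of (1), all initial guesses and all admissible schedules,

$$
|\hat\chi(t)-\chi(t)|\le ke^{-at}\delta_0+\gamma_v\|v\|_t+\gamma_{\dot u}\|\dot u\|_t ,\qquad t\ge0, \tag{2}
$$

where

$$
\delta_0=|\hat\chi_0-\chi(0)|+|\hat u_0-u(0)|+(\rho-1)|A\chi(0)+Bu(0)| .
$$

This is the DISS property for the estimation error, with decay measured in ordinary time. The last term of $\delta_0$ vanishes when $\epsilon$ is known. Such a term is needed because two plants with different $\epsilon$ and equal initial states can separate before any packet arrives.

**Definition 1.** A ratio $\rho>1$ is *tolerable* if there are $\tau_s,T,k,a,\gamma_v,\gamma_{\dot u},\epsilon^*>0$ such that, for each $\epsilon_0\in(0,\epsilon^*]$, some observer satisfies (2).

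## 3. A CASCADE MODEL FOR THE TIME-SCALE MISMATCH

### 3.1 Change of coordinates

Let $\chi$ solve (1), and let $\psi$ satisfy $E_\theta\dot\psi=A\psi+Bu+f_d$ for some $\theta\in\mathcal I$ and forcing $f_d$. With $J=\operatorname{diag}(0,I_{n_z})$, the difference $d=\psi-\chi$ satisfies

$$
E_\theta\dot d=Ad+(\epsilon-\theta)J\dot\chi+f_d .
$$

We make $(\epsilon-\theta)\dot\chi$ a state, after removing the part that never reaches the fast variables.

Let $\mathcal N$ be the largest $A_{11}$-invariant subspace of $\ker A_{21}$. Let $P_x$ have orthonormal rows and kernel $\mathcal N$, and put

$$
P=\operatorname{diag}(P_x,I),\quad \bar A=PAP^\top,\quad \bar E_\epsilon=PE_\epsilon P^\top,\quad \bar J=JP^\top .
$$

The subspace $\ker P=\mathcal N\times\{0\}$ is invariant under $A$ and $E_\epsilon$. Hence $PA=\bar AP$ and $PE_\epsilon=\bar E_\epsilon P$. Also $J=\bar JP$ and $\bar A_{22}=A_{22}$. Setting $q=(\epsilon-\theta)P\dot\chi$ and differentiating (1), we obtain

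$$
E_\theta\dot d=Ad+\bar Jq+f_d,\qquad \bar E_\epsilon\dot q=\bar Aq+f_q, \tag{3}
$$

with $f_q=(\epsilon-\theta)PB\dot u$. The input enters the new equation only through its derivative, as (2) requires.

### 3.2 Full order system

Let $r=\theta/\epsilon\in[1/\rho,\rho]$. Collect the slow and fast variables in $X=(d_x,q_x)$ and $Z=(d_z,q_z)$. We write $w$ for the whole state in either ordering. After multiplying the equation of $q_z$ by $r$, system (3) becomes

$$
\begin{aligned}
\dot X&=F_{11}X+F_{12}Z+f_X,\\
\theta\dot Z&=M_r(Z-HX)+f_Z,\\
Cd&=(G_1X,\;G_2X+GZ),
\end{aligned}
\qquad
M_r=\begin{bmatrix}A_{22}&I\\0&rA_{22}\end{bmatrix}. \tag{4}
$$

Here $F_{1j}=\operatorname{diag}(A_{1j},\bar A_{1j})$, $H=-M_1^{-1}\operatorname{diag}(A_{21},\bar A_{21})$, $G_1=[C_{1s}\ 0]$, $G_2=[C_{2s}\ 0]$ and $G=[C_{2f}\ 0]$. None of these depends on $\epsilon$ or $\theta$. The forcing $f=(f_X,f_Z)$ satisfies $|f|\le\rho|(f_d,f_q)|$.

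### 3.3 Boundary-layer system and reduced system

The boundary-layer system of (4) is the pair $(M_r,G)$. Let $\mathcal U$ and $\mathcal V$ be the real unstable and stable subspaces of $A_{22}$. For every $r>0$, those of $M_r$ are $\mathcal U^2$ and $\mathcal V^2$. Let $O_r$ stack the matrices $GM_r^j$, $0\le j<2n_z$, and define

$$
\sigma(\rho)=\min\{|O_rZ| : r\in[1/\rho,\rho],\ Z\in\mathcal U^2,\ |Z|=1\}. \tag{5}
$$

If $A_{22}$ is Hurwitz, put $\sigma\equiv1$. The function $\sigma$ is nonincreasing and locally Lipschitz on $[1,\infty)$.

The reduced system is the pair

$$
F_0=F_{11}+F_{12}H,\qquad G_0=\begin{bmatrix}G_1\\G_2+GH\end{bmatrix}.
$$

Let $A_0=A_{11}-A_{12}A_{22}^{-1}A_{21}$. The matrix $F_0$ is block triangular, and its diagonal blocks are $A_0$ and the map that $A_0$ induces modulo $\mathcal N$. Thus every eigenvalue of $F_0$ is an eigenvalue of $A_0$.

## 4. STABILITY ANALYSIS

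The reduced system leads to a condition that does not involve $\rho$.

**Condition 1.** If $\operatorname{Re}\lambda\ge0$ and complex vectors $d,q$ satisfy

$$
(\lambda E_0-A)d=\bar Jq,\qquad(\lambda\bar E_0-\bar A)q=0,\qquad Cd=0, \tag{6}
$$

then $d=0$.

The boundary-layer system leads to the margin

$$
\rho^\star=\min\big\{r\ge1:\ \ker C_{2f}\cap\ker\big[(A_{22}-\mu I)(A_{22}-r\mu I)\big]\ne\{0\}\ \text{for some }\mu,\ \operatorname{Re}\mu>0\big\}, \tag{7}
$$

with $\min\emptyset=\infty$. If $r>1$ belongs to this set, observability forces both $\mu$ and $r\mu$ to be eigenvalues of $A_{22}$. So $\rho^\star$ is found by finitely many rank tests.

**Lemma 1.** Condition 1 holds if and only if $(F_0,G_0)$ is detectable. Moreover, $\sigma(\rho)>0$ if and only if $\rho<\rho^\star$.

**Proof:** Equations (6) say that $Z=HX$, $F_0X=\lambda X$ and $G_0X=0$. If $d=0$ in (6), then $q_z=0$, $\bar A_{11}q_x=\lambda q_x$ and $\bar A_{21}q_x=0$. The maximality of $\mathcal N$ then gives $q_x=0$. Condition 1 is therefore the Hautus test for detectability.

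The subspace $\ker O_r\cap\mathcal U^2$ is $M_r$-invariant. It is nonzero exactly when $M_r$ has an eigenvector $(d_z,q_z)$ with $C_{2f}d_z=0$ and eigenvalue $\lambda$, $\operatorname{Re}\lambda>0$. The eigenvector equations are $q_z=(\lambda I-A_{22})d_z$ and

$$
(\lambda I-rA_{22})(\lambda I-A_{22})d_z=0,\qquad d_z\ne0 .
$$

Let $\mu$ be whichever of $\lambda$ and $\lambda/r$ has smaller modulus. Then this is the condition in (7) for the ratio $\max\{r,1/r\}$. ∎

Let $\omega_s$ and $\omega_f$ be the largest values of $|\operatorname{Im}\lambda|$ over the eigenvalues with $\operatorname{Re}\lambda\ge0$ of $A_0$ and $A_{22}$, respectively. They are zero if there are no such eigenvalues. We use the usual anti-aliasing conditions

$$
\tau_s\omega_s<\pi,\qquad T\omega_f<\pi. \tag{8}
$$

**Theorem 1.** Under Assumption 1, a ratio $\rho>1$ is tolerable if and only if Condition 1 holds and $\rho<\rho^\star$.

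More precisely, fix $\bar\rho>1$ and $\tau_s,T>0$ satisfying (8). There is $c_0\ge1$, depending only on $A,B,C,\bar\rho,\tau_s,T$, such that the following hold for all $\rho\in(1,\bar\rho]$.

(i) Suppose that Condition 1 holds, $\rho<\rho^\star$ and $\epsilon_0\le\sigma(\rho)/c_0$. Then some observer satisfies (2) with

$$
k=\gamma_v=\gamma_{\dot u}=\frac{c_0}{\sigma(\rho)},\qquad a=\frac{\sigma(\rho)}{c_0}.
$$

(ii) Suppose that $A_{22}$ is not Hurwitz and $\epsilon_0\le1/c_0$. Then every observer satisfying (2), with any $k,a,\gamma_{\dot u}>0$, has

$$
\gamma_v\ge\frac1{c_0\,(\sigma(\rho)+\epsilon_0)} .
$$

(iii) If Condition 1 fails, then $\rho$ is not tolerable.

Statements (ii) and (iii) remain true for observers that receive $y$ and $u$ continuously.

**Proof:** See Appendix A.

**Corollary 1.** Let Assumption 1 hold and let $y_f$ be scalar. List the unstable eigenvalues $\mu_1,\dots,\mu_m$ of $A_{22}$ with algebraic multiplicity. Then

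$$
\rho^\star=\min\{\mu_i/\mu_j:\ i\ne j,\ \mu_i/\mu_j\in[1,\infty)\}.
$$

Suppose also that Condition 1 and (8) hold and $1<\rho^\star<\infty$. Then there is $c\ge1$ such that, for $1<\rho<\rho^\star$ and $\epsilon_0\le(\rho^\star-\rho)/c$, the infimum $\gamma_v^{\rm opt}$ of the noise gains achievable in (2) satisfies

$$
\frac1{c\,(\rho^\star-\rho)}\le\gamma_v^{\rm opt}\le\frac{c}{\rho^\star-\rho}.
$$

**Proof:** See Appendix B.

The observer constructed for Theorem 1(i) is nonlinear and searches over all of $\mathcal I$. We next show that finitely many linear observers cannot replace it. Fix a schedule in advance, and take $u=0$ and zero initial guesses. A *linear observer with finite noise gain* then has the form

$$
\hat\chi(t)=\sum_{(i,s)}W(t,i,s)\,y_i(s),\qquad \sup_t\sum_{(i,s)}|W(t,i,s)|<\infty, \tag{9}
$$

where the sums run over the transmissions of outputs $i$ at times $s\le t$. This allows time-varying gains and any order. Call an eigenvalue $\lambda$ of $E_\epsilon^{-1}A$ *mobile* if the polynomial $\theta\mapsto\det(\lambda E_\theta-A)$ is not identically zero.

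**Theorem 2.** Fix a schedule whose distinct output transmission instants have a positive minimum separation. Let $\hat\chi^1,\dots,\hat\chi^N$ be observers of the form (9). For all but countably many $\epsilon\in\mathcal I$, the following holds. If $E_\epsilon^{-1}A$ has a mobile eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$, then some solution with $u=0$ and $v=0$ satisfies

$$
\limsup_{t\to\infty}\ e^{-t\operatorname{Re}\lambda}\min_{1\le l\le N}|\hat\chi^l(t)-\chi(t)|>0 .
$$

If such an eigenvalue exists for every $\epsilon\in\mathcal I$, then no observer satisfying (2) can be, for every $t$, differentiable in the output samples at zero data.

**Proof:** See Appendix C.

If $A_{22}$ has an unstable eigenvalue $\mu$, then $E_\epsilon^{-1}A$ has an eigenvalue $(\mu+o(1))/\epsilon$. It is mobile for small $\epsilon$, since there are only finitely many non-mobile eigenvalues. Theorem 2 can also apply with Hurwitz $A_{22}$, for instance to $\dot x=z$, $\epsilon\dot z=x-z$.

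**Remark 1.** For a single fast node with protocol Lyapunov function $|e_f|$, every fast MATI constant certified by Wang et al. (2025a) satisfies (8). To see this, let $L$ be their fast gain and $A_L=A_{22}-LC_{2f}$. Their boundary-layer matrix inequality makes $A_L$ Hurwitz and bounds the $H_\infty$ norm of $R(s)=C_{2f}A_L(sI-A_L)^{-1}L$ by their constant $\gamma_f$. We have $R(0)=-C_{2f}L$. For an unstable eigenpair $(\mu,p)$ of $A_{22}$, we also have $R(\mu)C_{2f}p=(\mu I-C_{2f}L)C_{2f}p$. Hence $|\mu|\le2\gamma_f$. Their constant is at most $\pi/(2\gamma_f)\le\pi/|\mu|$, and $|\operatorname{Im}\mu|<|\mu|$. So, below the margin, the fast rate they certify for $\epsilon=\epsilon_0$ serves all of $\mathcal I$.

**Remark 2.** The lower bounds compare two experiments with identical $y$ and $u$. They therefore also cover every protocol or event-triggering rule driven by these signals. In (ii), the experiments can be scaled freely and their initial data tend to zero. Thus a nonlinear noise gain function must obey the same linear lower bound at every noise level.

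## 5. ILLUSTRATIVE EXAMPLES

All three plants below satisfy Assumption 1 and the observability assumptions of Wang et al. (2025a).

**Every finite margin occurs.** For $\kappa\ge1$, consider

$$
\dot x=-x+u,\quad \epsilon\dot z=\begin{bmatrix}1&1\\0&\kappa\end{bmatrix}z,\quad y=(x,z_1)+v .
$$

Condition 1 holds because $A_0$ is Hurwitz, and Corollary 1 gives $\rho^\star=\kappa$. For $\kappa>1$, the obstruction can be seen directly. The solution $z=e^{t/\epsilon_0}(1,0)$ for $\epsilon=\epsilon_0$ and the solution $z=e^{t/\epsilon_0}(1,\kappa-1)$ for $\epsilon=\kappa\epsilon_0$ have the same output.

For $\kappa=1$, every nonzero noise-free fast output determines both $\epsilon$ and $z$. Nevertheless $\rho^\star=1$, so no relative uncertainty is tolerable, however small.

**Stable fast dynamics do not guarantee a margin.** Consider

$$
\dot x=x+u,\quad\epsilon\dot z_1=x-z_1,\quad\epsilon\dot z_2=4x-2z_2,\quad y=(x,z_1-z_2)+v .
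$$

Here $\mathcal N=\{0\}$, and (6) is solved by $\lambda=1$, $q=(1,1,2)$, $d=(0,1,1)$. No $\rho>1$ is tolerable.

Now replace the fast output by $z_1+z_2$. The slow output forces $d_x=0$, and the first two equations of (6) make $d$ a multiple of $(0,1,1)$. The fast output then gives $d=0$, so every $\rho$ is tolerable.

**The example of Wang et al. (2025a).** Its unforced equations are

$$
\dot x_1=a_1x_1+a_2z_1,\quad \dot x_2=-a_5x_2,\quad \epsilon\dot z_1=-a_2z_1,\quad \epsilon\dot z_2=a_3x_1-a_2z_1-a_4z_2,
$$

with all $a_i>0$. The outputs are $c_1x_1+c_2x_2$, with $c_1\ne0$, and $-x_1-z_2$. In (6), the $z_1$ rows give $q_{z_1}=d_{z_1}=0$, the $x_2$ row gives $d_{x_2}=0$, and the outputs give $d_{x_1}=d_{z_2}=0$. Since $A_{22}$ is Hurwitz, every $\rho$ is tolerable.

In contrast, their Luenberger observer has unbounded error if it is run with any $\theta\ne\epsilon$. Take $u=v=0$ and the mode $e^{a_1t}$, along which $z_2=a_3x_1/(a_4+\epsilon a_1)$. If $d$ were bounded, the output injection would be bounded too. Integrating the equation for $d$ over $[t,t+1]$ would then bound $(\epsilon-\theta)(z(t+1)-z(t))$, which grows exponentially.

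## 6. CONCLUSION

Under Assumption 1, exact knowledge of $\epsilon$ can be weakened to knowledge within a factor $\rho>1$ precisely when Condition 1 holds and $\rho<\rho^\star$. For unstable fast dynamics and small $\epsilon_0$, the optimal noise gain in this range has order $1/\sigma(\rho)$. At or beyond the margin, it is at least of order $1/\epsilon_0$. Our observer establishes achievability, and we make no claim about its computational cost. Fast eigenvalues on the imaginary axis are not covered.

## Appendix A. PROOF OF THEOREM 1

The characterization of tolerable ratios follows from (i)–(iii) and Lemma 1. Indeed, if $\rho\ge\rho^\star$, then $A_{22}$ is not Hurwitz and $\sigma(\rho)=0$, so the bound in (ii) diverges as $\epsilon_0\to0$.

Write $\sigma=\sigma(\rho)$. The letter $c$ denotes constants that depend only on $A,B,C,\bar\rho,\tau_s,T$ and may change between lines. Note that $\sigma\le\sigma(1)\le c$. For a function on a half-line $(-\infty,t]$, $\|\cdot\|$ is its supremum norm there.

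### A.1 Proof of (i)

We use the following zero count (Voorhoeve, 1976), applied to irregular sampling by Wang et al. (2011). Consider a scalar linear homogeneous differential equation of order $m$ with constant coefficients, whose characteristic roots satisfy $|\operatorname{Im}\lambda|\le\omega$. A nonzero solution has at most $m-1+\omega\ell/\pi$ zeros in an interval of length $\ell$.

**Lemma 2.** Let $\mathcal F$ be a compact set of real $m\times m$ matrices whose eigenvalues with $\operatorname{Re}\lambda\ge0$ satisfy $|\operatorname{Im}\lambda|\le\omega$. Let $g$ be a real row vector and let $h>0$ satisfy $h\omega<\pi$. There is a constant $c'$ such that

$$
\max_{0\le j<m}\|gF^jw\|\le c'\Big(\|f\|+\sup_{s\in S}|gw(s)|\Big)
$$

whenever $F\in\mathcal F$, $w$ is a bounded solution of $\dot w=Fw+f$ on $(-\infty,t]$, and $S\subset(-\infty,t]$ meets every closed subinterval of length $h$.

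**Proof:** By the Cayley–Hamilton theorem, $\xi=(gw,gFw,\dots,gF^{m-1}w)$ satisfies $\dot\xi=K_F\xi+\tilde f$. Here $K_F$ is the companion matrix of the characteristic polynomial of $F$, and $\|\tilde f\|$ is at most a constant times $\|f\|$.

Suppose the claim fails. After scaling, there is a sequence of such solutions with $\|\xi\|=1$ whose forcing and sampled values tend to zero. Translate time so that $|\xi(0)|\ge1/2$, and restrict to $(-\infty,0]$. These functions are uniformly Lipschitz. Along a subsequence, the matrices converge in $\mathcal F$ and the functions converge locally uniformly. The limit is a bounded nonzero solution of $\dot\xi=K_F\xi$ on $(-\infty,0]$.

Its first component $\phi$ has a zero in every closed interval of length $h$. Also $\phi\not\equiv0$, because the other components are its derivatives. Boundedness on $(-\infty,0]$ excludes modes with negative real part, so the zero count applies with $\omega$. Letting $\ell\to\infty$ gives $1/h\le\omega/\pi$, a contradiction. ∎

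Lemma 2 does not assume detectability. Its constant therefore stays bounded as $\rho$ approaches $\rho^\star$.

For a signal $p$ in the output space, let $[p]_{a,t}$ be the largest value of $e^{-a(t-s)}|p_i(s)|$ over the transmissions of outputs $i$ at times $s\le t$. It is zero if there are none.

**Lemma 3.** Let Condition 1 hold and $\rho<\rho^\star$. There is a constant $c_1$, independent of $\rho\le\bar\rho$, with the following property. If $0<a,\epsilon_0\le\sigma/c_1$, then for all $\epsilon,\theta\in\mathcal I$ and all admissible schedules, every solution of (4) on $[0,t]$ satisfies

$$
|w(t)|\le\frac{c_1}{\sigma}\,b_0,\qquad b_0:=e^{-at}|w(0)|+\|f\|_{a,t}+[Cd]_{a,t}.
$$

**Proof:** Take $c_1$ large enough that $a\le1$ and $\epsilon_0T\le\tau_s$. Define $\tilde w(s)=e^{-a(t-s)}w(s)$ on $[0,t]$ and $\tilde w(s)=\tilde w(0)$ for $s<0$. This is a bounded solution of (4) on $(-\infty,t]$. Since $\theta\le1$, its forcing has norm at most $\|f\|_{a,t}+a\|\tilde w\|+c|\tilde w(0)|$.

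Count every $s\le0$ as a sampling time of every output. The sampling sets then satisfy the gap bounds on the whole half-line. Let $b$ be the norm of the forcing plus the supremum of the moduli of the sampled outputs of $\tilde w$. Then

$$
b\le cb_0+a\|\tilde w\|. \tag{A.1}
$$

In the rest of this proof, $(X,Z)$ denotes $\tilde w$.

**Boundary-layer system:** Put $\eta=Z-HX$ and $\zeta=(G_2+GH)X$, so that the fast output is $G\eta+\zeta$. Let $\alpha=\epsilon_0/\theta$, and let a prime denote the derivative with respect to $s/\epsilon_0$. Then

$$
\eta'=\alpha M_r\eta+\alpha f_Z-\epsilon_0H\dot X,\qquad \zeta'=\epsilon_0(G_2+GH)\dot X .
$$

Since $\|\dot X\|\le c\|\tilde w\|+b$, the forcing of this system has norm at most $cb_1$, where $b_1=b+\epsilon_0\|\tilde w\|$.

Both $\alpha$ and $\alpha r=\epsilon_0/\epsilon$ lie in $[1/\bar\rho,1]$. The matrices $\operatorname{diag}(\alpha M_r,0)$ thus belong to a fixed compact family that satisfies Lemma 2 with $\omega=\omega_f$ and $h=T$. Their size exceeds $2n_z$. Apply the lemma to each row of $[G\ \ I]$ and keep the powers $j=1,\dots,2n_z$, which do not involve $\zeta$. This gives

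$$
\|O_rM_r\eta\|\le cb_1 .
$$

Split $\eta=\eta_++\eta_-$ along $\mathcal U^2\oplus\mathcal V^2$. The restrictions of $\alpha M_r$ to $\mathcal V^2$ form a compact family of Hurwitz matrices, and $\eta_-$ is bounded. Variation of constants from $-\infty$ gives $\|\eta_-\|\le cb_1$. By (5),

$$
\sigma\|M_r\eta_+\|\le\|O_rM_r\eta_+\|\le cb_1 .
$$

As $M_r^{-1}$ is uniformly bounded,

$$
\|\eta\|\le\frac c\sigma\big(b+\epsilon_0\|\tilde w\|\big). \tag{A.2}
$$

**Reduced system:** We have $\dot X=F_0X+F_{12}\eta+f_X$. Each component of $G_0X$ has modulus at most $b+c\|\eta\|$ at its sampling times. Lemma 2, with $\omega=\omega_s$ and $h=\tau_s$, bounds the image of $X$ under the observability matrix of $(F_0,G_0)$ by $c(b+\|\eta\|)$. The stable spectral component of $X$ obeys the same bound, by variation of constants. By Lemma 1, the observability matrix is injective on the complementary spectral subspace. Hence

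$$
\|X\|\le c(b+\|\eta\|). \tag{A.3}
$$

**Overall system:** Combining (A.1)–(A.3) gives

$$
\|\tilde w\|\le\frac c\sigma\big(b_0+(a+\epsilon_0)\|\tilde w\|\big).
$$

For $c_1\ge4c$, the last term is at most $\|\tilde w\|/2$ and can be absorbed. Since $w(t)=\tilde w(t)$, the lemma follows. ∎

**The observer:** We follow the full-information approach to estimation (see Muntwiler et al., 2023), in the form of the extension formula of McShane (1934). A *candidate* is a pair $(\theta,\psi)$ with $\theta\in\mathcal I$ and $\psi$ Lipschitz on $[0,t]$. Its cost

$$
V_t(\theta,\psi)=e^{-at}|\psi(0)-\hat\chi_0|+\|E_\theta\dot\psi-A\psi-B\hat u\|_{a,t}+[y-C\psi]_{a,t}
$$

depends only on the available data.

Let $D_t=e^{-at}\delta_0+\|v\|_t+\|\dot u\|_t$. Each input component is refreshed in every interval of length $\tau_s$, and $a\le1$. Hence $\|\hat u-u\|_{a,t}\le cD_t$, and the true trajectory has cost

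$$
V_t(\epsilon,\chi)\le cD_t. \tag{A.4}
$$

For any candidate, $d=\psi-\chi$ and $q=(\epsilon-\theta)P\dot\chi$ solve (3) with

$$
f_d=(E_\theta\dot\psi-A\psi-B\hat u)+B(\hat u-u).
$$

Moreover, $Cd=v-(y-C\psi)$ and

$$
|q(0)|\le\frac{|\epsilon-\theta|}{\epsilon}\,|A\chi(0)+Bu(0)|\le\delta_0 .
$$

Lemma 3 therefore gives a constant $K=c/\sigma$ such that every candidate satisfies

$$
|\psi(t)-\chi(t)|\le K\big(V_t(\theta,\psi)+D_t\big). \tag{A.5}
$$

Define the estimate componentwise by

$$
\hat\chi_i(t)=\inf_{(\theta,\psi)}\big\{\psi_i(t)+KV_t(\theta,\psi)\big\}.
$$

Inequality (A.5) gives $\hat\chi_i(t)\ge\chi_i(t)-KD_t$. Inequality (A.4) gives $\hat\chi_i(t)\le\chi_i(t)+cKD_t$. Thus $|\hat\chi(t)-\chi(t)|\le(c/\sigma)D_t$. This holds for every $a\in(0,\sigma/c_1]$, which proves (i) for $c_0$ large enough. ∎

### A.2 Proof of (ii) and (iii)

We first show that every unforced solution of the cascade comes from two actual plant trajectories. We then compare indistinguishable experiments, as is standard (Sontag and Wang, 1997).

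**Lemma 4.** Let $\epsilon\ne\theta$ belong to $\mathcal I$, and let $w=(d,q)$ be a real solution of (3) with zero forcing. If an observer satisfies (2), even with continuous access to $y$ and $u$, then

$$
|d(t)|\le ck\,e^{-at}\frac{|w(0)|}{|\epsilon-\theta|}+\gamma_v\|Cd\|_t . \tag{A.6}
$$

**Proof:** Using a right inverse of $[A\ \ B]$, choose $\chi(0)$ and a constant input $u$ with

$$
A\chi(0)+Bu=\frac{E_\epsilon P^\top q(0)}{\epsilon-\theta}.
$$

Let $\chi$ be the resulting solution of (1). The functions $(\epsilon-\theta)P\dot\chi$ and $q$ solve the same linear equation with the same initial value, so they coincide. Then $\psi=\chi+d$ satisfies

$$
E_\theta\dot\psi=E_\epsilon\dot\chi-(\epsilon-\theta)J\dot\chi+Ad+\bar Jq=A\psi+Bu .
$$

Give $\chi$ the noise $Cd/2$ and give $\psi$ the noise $-Cd/2$. The inputs and measured outputs are identical. With zero initial guesses and the same schedule, so are the estimates. In both experiments, $\dot u=0$ and $\delta_0\le c|w(0)|/|\epsilon-\theta|$. Adding the two instances of (2) gives (A.6). ∎

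**Boundary-layer system, statement (ii):** By (5) and continuity, there are $r\in[1/\rho,\rho]\setminus\{1\}$ and a unit vector $Z_0\in\mathcal U^2$ with $|O_rZ_0|\le\sigma+\epsilon_0$. Choose $\epsilon,\theta\in\mathcal I$ with $\theta/\epsilon=r$. With time measured in units of $\theta$, the unforced system (4) has the matrix

$$
\mathcal M_\theta=\begin{bmatrix}\theta F_{11}&\theta F_{12}\\-M_rH&M_r\end{bmatrix}.
$$

Let $\mathcal M_0$ be this matrix with $\theta=0$ and the same $r$.

Fix a rectangular contour $\Gamma$ in the open right half-plane, symmetric about the real axis. Choose it to enclose the unstable eigenvalues of $M_r$ for all $r\in[1/\bar\rho,\bar\rho]$. For $\epsilon_0\le1/c_0$ with $c_0$ large, the resolvents of $\mathcal M_\theta$ and $\mathcal M_0$ are uniformly bounded on $\Gamma$ and differ there by at most $c\epsilon_0$. Define

$$
w_\theta(s)=\frac1{2\pi\mathrm i}\oint_\Gamma e^{\lambda s}(\lambda I-\mathcal M_\theta)^{-1}(0,Z_0)\,d\lambda .
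$$

This is a real solution of $w'=\mathcal M_\theta w$, and it tends to zero as $s\to-\infty$. The same integral for $\mathcal M_0$ equals $(0,e^{M_rs}Z_0)$. Hence

$$
|w_\theta(s)-(0,e^{M_rs}Z_0)|\le c\epsilon_0,\qquad s\le0. \tag{A.7}
$$

By the Cayley–Hamilton theorem, $G(\lambda I-M_r)^{-1}Z_0$ is a linear combination of the vectors $GM_r^jZ_0$, $0\le j<2n_z$. Its coefficients are uniformly bounded on $\Gamma$. Therefore $|Ge^{M_rs}Z_0|\le c|O_rZ_0|$ for $s\le0$. By (A.7), the $d$-component of $w_\theta$ satisfies

$$
\sup_{s\le0}|Cd(s)|\le c(\sigma+\epsilon_0). \tag{A.8}
$$

Along $e^{M_rs}Z_0$, we have $q_z=d_z'-A_{22}d_z$. So $d_z$ cannot vanish on all of $[-1,0]$. By compactness in $(r,Z_0)$, its maximum norm on this interval is at least $1/c$. For $c_0$ large, (A.7) then gives $s_0\in[-1,0]$ at which the $d$-component of $w_\theta$ has norm at least $1/(2c)$.

Apply Lemma 4 on $[0,t]$ to the solution $\tau\mapsto w_\theta(s_0+(\tau-t)/\theta)$, and let $t\to\infty$. The first term in (A.6) tends to zero. With (A.8), we obtain $1\le c\gamma_v(\sigma+\epsilon_0)$, which is (ii).

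**Reduced system, statement (iii):** Let $\lambda_*$ and $w_*=(d_*,q_*)$ solve (6), with $\operatorname{Re}\lambda_*\ge0$ and $d_*\ne0$. Suppose that $\rho$ is tolerable, with constants $k,a,\gamma_v$. In this paragraph, $c$ may depend on any quantity other than $\epsilon_0$ and $t$.

Take $\epsilon=\epsilon_0$ and $\theta=\rho\epsilon_0$. Write the unforced system (3) as $\mathcal E\dot w=\mathcal Aw$, where $\mathcal E=\operatorname{diag}(E_\theta,\bar E_\epsilon)$. Let $\mathcal E_0=\operatorname{diag}(E_0,\bar E_0)$, so that $|\mathcal E-\mathcal E_0|\le\rho\epsilon_0$.

The pencil $\lambda\mathcal E_0-\mathcal A$ is regular because $A_{22}$ is invertible. Choose a circle $\Gamma$ around $\lambda_*$, of radius at most $a/4$, on which it is invertible. On this circle,

$$
(\lambda\mathcal E_0-\mathcal A)^{-1}\mathcal E_0w_*=\frac{w_*}{\lambda-\lambda_*}.
$$

For small $\epsilon_0$, set $t=(2/a)\ln(1/\epsilon_0)$ and

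$$
w(s)=\frac1{2\pi\mathrm i}\oint_\Gamma e^{\lambda(s-t)}(\lambda\mathcal E-\mathcal A)^{-1}\mathcal E_0w_*\,d\lambda .
$$

Then $\mathcal E\dot w-\mathcal Aw$ is the contour integral of an entire function, so it vanishes. Since $\operatorname{Re}\lambda\ge-a/4$ on $\Gamma$,

$$
|w(s)-e^{\lambda_*(s-t)}w_*|\le c\epsilon_0e^{at/4}=c\sqrt{\epsilon_0},\qquad 0\le s\le t .
$$

It follows that $|w(0)|\le c$, $\|Cd\|_t\le c\sqrt{\epsilon_0}$ and $|d(t)|\ge|d_*|-c\sqrt{\epsilon_0}$. Apply Lemma 4 to the real and imaginary parts of $w$. As $e^{-at}=\epsilon_0^2$, we get

$$
|d_*|-c\sqrt{\epsilon_0}\le\frac{ck\,\epsilon_0^2}{(\rho-1)\epsilon_0}+c\gamma_v\sqrt{\epsilon_0}.
$$

Letting $\epsilon_0\to0$ gives $d_*=0$, a contradiction. ∎

## Appendix B. PROOF OF COROLLARY 1

Observability from a scalar output makes every eigenspace of $A_{22}$ one-dimensional. Thus $\ker[(A_{22}-\mu I)(A_{22}-r\mu I)]$ has dimension two exactly when $\mu$ and $r\mu$ are two entries of the eigenvalue list. In that case it meets the hyperplane $\ker C_{2f}$ nontrivially. Otherwise it is zero or spanned by an eigenvector, and the intersection is trivial. This proves the formula for $\rho^\star$.

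Now let $1<\rho^\star<\infty$, so that the $\mu_i$ are distinct. By Theorem 1 with $\bar\rho=\rho^\star$, it suffices to show that $\sigma(\rho)$ lies between two positive multiples of $\rho^\star-\rho$. The upper bound holds because $\sigma$ is Lipschitz on $[1,\rho^\star]$ and $\sigma(\rho^\star)=0$.

For the lower bound, let $r\ne1$ and parametrize $\mathcal U^2$ by $Z=(p+p',(r-1)A_{22}p')$, with $p,p'\in\mathcal U$. Then

$$
GM_r^jZ=C_{2f}A_{22}^jp+C_{2f}(rA_{22})^jp' .
$$

Use an eigenbasis normalized so that each vector has output one. In these coordinates, the first $2m$ rows of $O_r$ form the Vandermonde matrix with nodes $\mu_1,\dots,\mu_m,r\mu_1,\dots,r\mu_m$. The change of coordinates and its inverse are bounded near each $r_0\in\{\rho^\star,1/\rho^\star\}$.

At $r_0$, some number $\nu\ge1$ of disjoint pairs of nodes coincide. The Vandermonde matrix has corank $\nu$ there, and its determinant has a zero of order exactly $\nu$ in $r$. Its $\nu$ smallest singular values are therefore each $O(|r-r_0|)$, while their product is at least $|r-r_0|^\nu/c$. So the smallest is at least $|r-r_0|/c$ near $r_0$, after enlarging $c$.

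On compact subsets of $(1/\rho^\star,\rho^\star)$, the restriction of $O_r$ to $\mathcal U^2$ is uniformly injective by Lemma 1. Hence $\sigma(\rho)\ge(\rho^\star-\rho)/c$. ∎

## Appendix C. PROOF OF THEOREM 2

Choose $h>0$ and times $t_j\to\infty$ such that no output is transmitted in $(t_j-h,t_j]$. Let $C_i$ be row $i$ of $C$, and let $W^l$ be the weights of observer $l$. Define the matrix functions

$$
\Phi_{l,j}(\lambda)=\sum_{(i,s)}W^l(t_j,i,s)\,C_i\,e^{-\lambda(t_j-s)} .
$$

They are holomorphic. By (9), there is a constant $c'$ with $|\Phi_{l,j}(\lambda)|\le c'e^{-h\operatorname{Re}\lambda}$ on $\operatorname{Re}\lambda>0$. By Montel's theorem, we may pass to a subsequence along which $\Phi_{l,j}\to\Phi_l$ locally uniformly on this half-plane, for every $l$.

The holomorphic function

$$
g(\lambda)=\prod_{l=1}^N\det(I-\Phi_l(\lambda))
$$

tends to one as $\operatorname{Re}\lambda\to\infty$, so it has at most countably many zeros. Each complex number is a mobile eigenvalue for at most finitely many $\epsilon$. After excluding countably many $\epsilon$, we thus have $g(\lambda)\ne0$ at every unstable mobile eigenvalue $\lambda$.

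Let $p$ be an eigenvector for such a $\lambda$. Then $p_l=(\Phi_l(\lambda)-I)p\ne0$ for every $l$. Pass to a further subsequence along which $e^{\mathrm it_j\operatorname{Im}\lambda}$ converges, say to $\beta$. Multiply $p$ by a phase so that $\operatorname{Re}(\beta p_l)\ne0$ for all $l$. This is possible because each $l$ excludes at most two phases. For the real solution $\chi(t)=\operatorname{Re}(e^{\lambda t}p)$,

$$
e^{-t_j\operatorname{Re}\lambda}\big(\hat\chi^l(t_j)-\chi(t_j)\big)\longrightarrow\operatorname{Re}(\beta p_l)\ne0,\qquad l=1,\dots,N .
$$

This proves the first assertion.

For the second, suppose an observer satisfies (2) and is differentiable at zero data for every $t$. By (2), its estimate at zero data is zero. Its derivative there is linear in the samples. Scale $(\chi,v)$ by $\kappa>0$ in (2), divide by $\kappa$, and let $\kappa\to0$. This shows that the derivative also satisfies (2) when $u=0$ and the initial guesses vanish.

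Taking $\chi=0$ and noise samples of arbitrary signs shows that its weights obey the bound in (9). The first assertion with $N=1$ now gives a noise-free solution with unbounded error, which contradicts (2). ∎
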